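# CONCAVE LOSSES FOR WHICH THE OBSERVATION IS NOT MINIMAX, AND PROPER BAYES MINIMAX ESTIMATORS IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Let $X$ be spherically symmetric about $\theta$ in $p\ge2$ dimensions, and let the loss be $f(\|\delta-\theta\|^2)$ with $f$ continuous, nondecreasing and concave. We show that $X$ is minimax for all such distributions of finite risk if and only if $y^{p/2}f'(y)$ is nondecreasing. Now suppose that $X$ is not minimax, that $f$ is bounded with finite slope at zero, that the error has an exponential moment and no atom, and that an analyticity condition holds (it is automatic for reflected normal loss). Then every Student prior of sufficiently large scale has a minimax Bayes estimator, which is admissible if $X$ has a density. Within a class of smooth radial priors we find the critical rate of decay for minimaxity. In the nondegenerate case it is $\exp(-c\|\theta\|^{1/2})$, with $c$ explicit.

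*Key words and phrases.* Concave loss, spherical symmetry, minimaxity, proper Bayes estimator, subharmonic function.

**1. Introduction.** Brandwein and Strawderman [2] extended the Stein effect to all spherically symmetric distributions in four or more dimensions, subject to moment conditions, under the loss

$$L(\delta,\theta)=f(\|\delta-\theta\|^2),\tag{1.1}$$

with $f$ nondecreasing and concave. Their work has been sharpened for normal scale mixtures [9] and carried over to balanced losses [7], [10]. In this literature one improves on the observation $X$, and in [2] and [7] minimaxity is then inferred from Kiefer's theorem [8]. However, that theorem concerns the best invariant estimator, which under (1.1) need not be $X$. We ask for which losses the inference is valid, and what good minimax estimators look like when it is not.

The first question is settled in Section 2: $X$ is always minimax exactly when the loss is subharmonic. This includes the power losses of [2], but excludes the reflected normal loss in every dimension. We also find the largest possible excess of the risk of $X$ over the minimax risk.

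The main result, in Section 3, addresses the second question. For a normal mean under quadratic loss, Strawderman [12], [13] proved that spherically symmetric proper Bayes minimax estimators exist if and only if $p\ge5$. Certain Student priors yield such estimators [6]. For $p=2$ the best invariant estimator is admissible under the general conditions of Brown and Fox [4]. By contrast, when $X$ is not minimax and the regularity conditions of Section 3 hold, proper Bayes minimax estimators exist for every $p\ge2$. The prior may be a Student distribution with any number of degrees of freedom, or may even have moments of all orders. Section 4 gives two explicit cases, and Section 5 comments on samples.

Three earlier ideas are used. Farrell [5] showed on the line that nonuniqueness of the best invariant estimator leads to inadmissibility. Comparing a shrinkage estimator pointwise with a fixed translate of $X$ is familiar for proximal estimators (Oymak and Hassibi [11], Lemma 4.2). Expanding a Bayes estimator in the logarithmic gradient of the prior is in the spirit of Brown [3].

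**2. Minimaxity of $X$ with respect to concave functions of quadratic loss.** Write $X=\theta+Z$, where $Z$ is spherically symmetric and $p\ge2$. Throughout, $f$ is continuous, nondecreasing, concave and nonconstant, $f(0)=0$, and $f'$ is the right derivative. Put $F(z)=f(\|z\|^2)$ and assume $EF(Z)<\infty$. The risk of $\delta$ is denoted by $R(\delta,\theta)$.

For the estimators $\delta_{a,\varphi}(X)=(1-a\varphi(\|X\|^2)/\|X\|^2)X$, the following is proved in [2].

**THEOREM A.** *Let $p\ge4$ and $0<Ef'(\|Z\|^2)<\infty$. Then $\delta_{a,\varphi}$ dominates $X$ if $0<\varphi\le1$, $\varphi(y)$ is nondecreasing, $\varphi(y)/y$ is nonincreasing, and*

$$0<a\le \frac{2(p-2)}{p}\,\frac{Ef'(\|Z\|^2)}{E[\|Z\|^{-2}f'(\|Z\|^2)]}.$$

To see whether these estimators are minimax, let $e$ be any unit vector and define

$$\psi(s)=EF(Z-se),\qquad R^*=\inf_{s\ge0}\psi(s).$$

Thus $\psi(\|v\|)$ is the constant risk of $X+v$. Since $F(z+v)\le2F(z)+2F(v)$, the function $\psi$ is finite and continuous.

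The minimax risk is $R^*$. We recall the standard argument. For any $\delta$ and $T>m$, the substitution $x=\theta+Z$ gives

$$\int_{\|\theta\|\le T}R(\delta,\theta)\,d\theta\ \ge\ \operatorname{vol}\{\|x\|\le T-m\}\,\inf_vE[F(Z+v);\|Z\|\le m].$$

Letting $T\to\infty$ shows that $\sup_\theta R(\delta,\theta)$ is at least the infimum on the right. As $m\to\infty$, approximate minimizers $v_m$ have a subsequence which converges or tends to infinity. In either case Fatou's lemma gives $\sup_\theta R(\delta,\theta)\ge R^*$.

Let $U$ be uniform on the unit sphere, let $U_1=U\cdot e$, and set

$$\gamma_p=\max_{s\ge0}E(2sU_1-s^2)_+ .$$

**THEOREM 2.1.** *Let $p\ge2$.*

(a) *$X$ is minimax for every spherically symmetric distribution with $EF(Z)<\infty$ if and only if $y^{p/2}f'(y)$ is nondecreasing on $(0,\infty)$.*

(b) *For every loss and distribution as above, $R^*\ge(1-\gamma_p)R(X,\theta)$. Equality holds when $Z=U$ and $f(y)=\min(y,1)$.*

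(c) *If $X$ is not minimax, then neither is any estimator with $\delta(x)-x\to0$ as $\|x\|\to\infty$. In particular, no estimator in Theorem A is then minimax.*

PROOF. (a) Conditioning on $\|Z\|$ shows that $X$ is minimax for every distribution if and only if

$$Ef(q^2+s^2-2qsU_1)\ge f(q^2)\quad\text{for all }q,s\ge0 .$$

The left side is also the mean of $F$ over a sphere of radius $s$ centered at a point of norm $q$. So the condition says that $F$ is subharmonic. This is a local property, and the mean value inequality is automatic at the origin, where $F$ is smallest. Away from the origin, the distributional Laplacian of $F$ is $4y^{1-p/2}(y^{p/2}f'(y))'$ with $y=\|z\|^2$. This proves (a).

(b) We have $f(yw)\ge f(y)\min(w,1)$ for $y,w\ge0$. Given $\|Z\|=q>0$, the expected loss of $X-se$ is therefore at least

$$f(q^2)\,E\min(\|U-(s/q)e\|^2,1)\ge(1-\gamma_p)f(q^2).$$

Now average over $q$. In the stated special case $\psi(s)=1-E(2sU_1-s^2)_+$, which gives equality.

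(c) By Fatou's lemma, $\liminf_{\|\theta\|\to\infty}R(\delta,\theta)\ge\psi(0)>R^*$. ∎

Note that $(2sU_1-s^2)_+\le(U_1)_+^2$, so $\gamma_p\le1/(2p)$. The condition in (a) holds for $y^{q/2}$, $0<q\le2$, and for $\log(1+y)$. It holds for $y/(1+y)$ only when $p\ge4$. It never holds for $\min(y,c)$ or for the reflected normal loss $1-e^{-\lambda y/2}$.

For unimodal densities $X$ is minimax under every $f$, by Anderson's inequality [1]. Thus Theorem A and the examples of [2] are unaffected. Only the general assertion of minimaxity needs the extra condition.

**3. Proper Bayes minimax estimators when $X$ is not minimax.** Write $Z_1=Z\cdot e$ and $Z_\perp=Z-Z_1e$, and let

$$M=\{s\ge0:\psi(s)=R^*\},\qquad \Psi(s,l)=E\big[(F(Z-se)-R^*)\exp(lZ_1)\big].$$

In this section we assume:

(i) $X$ is not minimax;

(ii) $f$ is bounded and $f'(0)<\infty$;

(iii) $P(Z=0)=0$, and $E\exp(\eta\|Z\|)<\infty$ for some $\eta>0$;

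(iv) $\Psi$ is real analytic near $(s,0)$ for each $s\in M$.

For the losses $1-e^{-\lambda y/2}$ and $y/(1+y)$, condition (iv) follows from (iii). Indeed $F(z-se)$ then extends holomorphically to $|\operatorname{Im}s|<1/2$, with a bound independent of $z$.

We collect some consequences. Since $f'(y)\le\min(f'(0),f(\infty)/y)$, the function $F$ is Lipschitz. By (iii), $Z\cdot n$ and $\|Z-se\|$ have continuous distributions for $n\ne0$ and $s>0$. Hence, almost surely, $Z_\perp\ne0$, $X\ne0$, and $f'$ is continuous at $\|Z-se\|^2$. By concavity,

$$f(y)<f(\infty)\quad\text{implies}\quad f'(y)>0\ \text{ and }\ f(y')\ne f(y)\text{ for all }y'\ne y.\tag{3.1}$$

For $s\in M$, the hypothesis of (3.1) holds at $y=\|Z-se\|^2$ with positive probability, because $R^*<\psi(0)\le f(\infty)$.

As $\psi(s)\to f(\infty)$ when $s\to\infty$, the set $M$ is a nonempty compact subset of $(0,\infty)$. By (iv) its accumulation points form a set which is both open and closed, so $M$ is finite. Let $\rho=\max M$. There are an even integer $k\ge2$ and $A>0$ such that

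$$\psi(s)-R^*\sim A(s-\rho)^k\qquad(s\to\rho).$$

We call $k=2$ the nondegenerate case. Define the positive constants

$$B=2E[f'(\|Z-\rho e\|^2)(Z_1-\rho)^2],\qquad \Gamma=2\rho E[f'(\|Z-\rho e\|^2)\|Z_\perp\|^2],$$

$$\Lambda^*=kA^{1/k}\,\Gamma^{1-1/k}/B.\tag{3.2}$$

Two further facts will be needed. First, the continuous function $\beta(s)=-E[Z_1F(Z-se)]$ is strictly increasing on $M$. For if $s<s'$ belong to $M$, then $\psi(s)=\psi(s')$ gives

$$\beta(s')-\beta(s)=E\big[\big(Z_1-\tfrac12(s+s')\big)\big(F(Z-se)-F(Z-s'e)\big)\big].$$

The integrand is nonnegative, and by (3.1) it is positive with positive probability.

Second, write $\theta=te$ and $X=ru$, where $t=\|\theta\|$ and $r=\|X\|$. Since $Z=ru-te$, for all $s_0$ and $s$ we have

$$\|Z-s_0e\|^2-\|Z-su\|^2=(r-t-s_0)^2-(r-t-s)^2+2(1-u\cdot e)(s_0r+st).\tag{3.3}$$

The priors we consider have densities proportional to

$$\pi_\tau(\theta)=\exp\{-h(N(\theta))\},\qquad N(\theta)=(\tau^2+\|\theta\|^2)^{1/2},\quad\tau\ge1.$$

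Here $h\in C^2[1,\infty)$ satisfies, for some constant $C_0$,

$$h'>0,\qquad \lim_{y\to\infty}h'(y)=0,\qquad |h''(y)|\le \frac{C_0h'(y)}{y},\qquad\int_1^\infty y^{p-1}e^{-h(y)}dy<\infty.\tag{3.4}$$

The last condition makes $\pi_\tau$ proper. Put

$$w_x(z)=\pi_\tau(x-z)/\pi_\tau(x),\qquad J_x(v)=E[(F(Z+v)-R^*)w_x(Z)].$$

Then $\int(R(\delta,\theta)-R^*)\pi_\tau(\theta)\,d\theta=\int J_x(\delta(x)-x)\pi_\tau(x)\,dx$. By a Bayes estimator $\delta_\tau$ we mean a Borel function such that $\delta_\tau(x)-x$ minimizes $J_x$ for every $x\ne0$. (When $Z$ has a density, changes on a null set do not affect the risk.)

**THEOREM 3.1.** *Let $p\ge2$, assume* (i)–(iv) *and* (3.4), *and put*

$$\Lambda=\limsup_{y\to\infty}\,y^{1-1/k}h'(y).$$

*Bayes estimators $\delta_\tau$ exist, and they are admissible if $Z$ has a density. Moreover:*

(a) *If $\Lambda<\Lambda^*$, then for all sufficiently large $\tau$ every $\delta_\tau$ satisfies $R(\delta_\tau,\theta)<R^*$ for all $\theta$. Thus it is minimax and dominates every translation invariant estimator.*

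(b) *If $\Lambda>\Lambda^*$, then no $\delta_\tau$ is minimax, for any $\tau\ge1$.*

PROOF. Constants $C$ and error terms below are uniform in $\tau\ge1$ and in the choice of $\delta_\tau$.

*Step 1. Form of the Bayes estimator.* Fix $x\ne0$ and put $u=x/\|x\|$. If $\psi(\|v\|)=f(\infty)$, then $J_x(v)$ has its largest possible value $(f(\infty)-R^*)Ew_x(Z)$. This value exceeds $J_x(-\rho u)$, and it is also the limit of $J_x$ at infinity. So the continuous function $J_x$ has minimizers, and each minimizer $v$ satisfies $\psi(\|v\|)<f(\infty)$.

Suppose a minimizer $v$ differs from $v'=-\|v\|u$. Let $n=v-v'$, so that $x\cdot n>0$. The reflection $S$ in the hyperplane $n^\perp$ interchanges $v$ and $v'$. Hence

$$2[J_x(v)-J_x(v')]=E\big[(F(Z+v)-F(Z+v'))(w_x(Z)-w_x(SZ))\big].$$

Now

$$\|z+v\|^2-\|z+v'\|^2=2z\cdot n,\qquad \|x-Sz\|^2-\|x-z\|^2=4(x\cdot n)(z\cdot n)/\|n\|^2,$$

and $\pi_\tau$ is strictly decreasing in the norm. So the integrand is nonnegative, and by (3.1) it is positive with positive probability. This contradicts minimality. Therefore

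$$\delta_\tau(x)=x-s(x)u,$$

where $s(x)\ge0$ minimizes $j_x(s)=J_x(-su)$. The smallest minimizer is lower semicontinuous in $x$, so a Borel choice exists.

*Step 2. Replacing the prior by an exponential.* Let $\Phi=h\circ N$, and put

$$\kappa(x)=h'(N(x))/N(x),\qquad l(x)=\kappa(x)\|x\|\le h'(N(x)).$$

Then $\nabla\Phi(x)=\kappa(x)x=l(x)u$, and the Hessian of $\Phi$ has norm at most $(C_0+1)\kappa(x)$. Since $N\ge1$ is 1-Lipschitz, (3.4) gives

$$\Big|\log\frac{\kappa(x+z)}{\kappa(x)}\Big|\le(C_0+1)\Big|\log\frac{N(x+z)}{N(x)}\Big|\le(C_0+1)\log(1+\|z\|).\tag{3.5}$$

By Taylor's formula,

$$|\log w_x(z)-l(x)\,u\cdot z|\le C\kappa(x)(1+\|z\|)^{C_0+3}.$$

Because $h'\to0$, we have $|h(y)-h(y')|\le C+\eta|y-y'|/2$, and so

$$w_x(z)\le C\exp(\eta\|z\|/2).\tag{3.6}$$

When $N(x)$ is large we also have $l(x)\le\eta/2$. It then follows from (iii) that

$$E\big|w_x(Z)-\exp(l(x)\,u\cdot Z)\big|\le C\kappa(x).$$

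As $F$ is bounded and Lipschitz, for large $N(x)$

$$s\mapsto j_x(s)-\Psi(s,l(x))\ \text{ has sup norm and Lipschitz constant at most }C\kappa(x).\tag{3.7}$$

Also, uniformly in $s$,

$$\Psi(s,l)=\psi(s)-R^*-l\beta(s)+O(l^2)\qquad(l\to0).\tag{3.8}$$

Thus $j_x\to\psi-R^*$ uniformly as $N(x)\to\infty$, and consequently

$$\operatorname{dist}(s(x),M)\to0\quad\text{as }N(x)\to\infty.\tag{3.9}$$

*Step 3. The risk for large $\|\theta\|$.* Let $\|x\|\to\infty$. Then $l(x)\to0$ and $\kappa(x)=l(x)/\|x\|=o(l(x))$. From $j_x(s(x))\le j_x(\rho)$, (3.7) and (3.8), we obtain $\beta(s(x))\ge\beta(\rho)-o(1)$. Since $\beta$ is strictly increasing on $M$, (3.9) forces $s(x)\to\rho$.

Differentiation under the expectation gives

$$\Psi_s(s,l)=-2E[f'(\|Z-se\|^2)(Z_1-s)\exp(lZ_1)].$$

Using $\Psi_s(\rho,0)=0$, we find $\Psi_{sl}(\rho,0)=-B<0$. By the implicit function theorem there is an analytic function $g$ near $\rho$ with $g(\rho)=0$ and $\Psi_s(s,g(s))=0$. By the mean value theorem,

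$$\Psi_s(s,l)=(B+o(1))(g(s)-l)\qquad\text{as }(s,l)\to(\rho,0).\tag{3.10}$$

Taking $l=0$ shows that $g(s)\sim kA(s-\rho)^{k-1}/B$. So $g$ is negative just to the left of $\rho$. Being analytic, it has $g'>0$ just to the right of $\rho$, with $g/g'\to0$. Its inverse $\sigma(l)$, defined for small $l>0$, therefore satisfies

$$l\sigma'(l)\to0,\qquad \psi(\sigma(l))-R^*\sim\Gamma\,(l/\Lambda^*)^{k/(k-1)}\qquad(l\downarrow0).\tag{3.11}$$

Since $s(x)$ is an interior minimizer of $j_x$, (3.7) gives $|\Psi_s(s(x),l(x))|\le C\kappa(x)$. By (3.10),

$$g(s(x))=l(x)\big(1+O(1/\|x\|)\big).$$

In particular $g(s(x))>0$, and so $s(x)=\sigma(g(s(x)))$.

Now let $\theta=te$ with $t\to\infty$, and write $\sigma_\theta=\sigma(l(\theta))$, which tends to $\rho$. By (3.4), the derivative of $\log l(x)$ with respect to $\|x\|$ is at most $(C_0+2)/\|x\|$ in absolute value. Hence, on the event $\|Z\|\le t/2$,

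$$|\log g(s(X))-\log l(\theta)|\le C(1+\|Z\|)/t.$$

The first part of (3.11) then yields $|s(X)-\sigma_\theta|\le o(1)(1+\|Z\|)/t$, uniformly on this event. The complementary event has probability $o(1/t)$. As $F$ is bounded and Lipschitz, it follows that

$$R(\delta_\tau,\theta)=EF(Z-\sigma_\theta u)+o(1/t),\qquad u=X/\|X\|.$$

By (3.3) with $s_0=s=\sigma_\theta$,

$$\|Z-\sigma_\theta u\|^2=\|Z-\sigma_\theta e\|^2-2\sigma_\theta D,\qquad D=(r+t)(1-u\cdot e)=Z\cdot(u-e).$$

Since $\|u-e\|\le2\|Z\|/t$, we have $0\le tD\le2\|Z\|^2$. Since $1-(u\cdot e)^2=\|Z_\perp\|^2/r^2$, we have $tD\to\|Z_\perp\|^2$. Dominated convergence, with $f'\le f'(0)$, now gives

$$t\,[\psi(\sigma_\theta)-EF(Z-\sigma_\theta u)]\to\Gamma.$$

Combining these facts with (3.11), we obtain, as $t=\|\theta\|\to\infty$ and uniformly in $\tau$,

$$\frac t\Gamma\,[R(\delta_\tau,\theta)-R^*]=(1+o(1))\Big(\frac{t^{1-1/k}\,l(\theta)}{\Lambda^*}\Big)^{k/(k-1)}-1+o(1).\tag{3.12}$$

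*Step 4. The risk for bounded $\theta$.* We claim that if $\tau_m\to\infty$ and $\theta_m\to\theta=te$, then

$$\limsup_m R(\delta_{\tau_m},\theta_m)<R^*.\tag{3.13}$$

As $\tau\to\infty$ we have $\kappa(0)\to0$, and by (3.5) $\kappa(x)/\kappa(0)\to1$ uniformly on bounded sets. Since $\nabla\Phi(x)=\kappa(x)x$, it follows that

$$(w_x(z)-1)/\kappa(0)\to x\cdot z-\tfrac12\|z\|^2,$$

uniformly for bounded $x$. By (3.5) and (3.6), the left side is dominated by a constant multiple of $(1+\|z\|)^{C_0+3}\exp(\eta\|z\|/2)$. Thus, uniformly in $s$ and in bounded $x$,

$$j_x(s)=\psi(s)-R^*-\kappa(0)\big[\|x\|\beta(s)+\alpha(s)+o(1)\big],$$

where $\alpha(s)=\frac12E[(F(Z-se)-R^*)\|Z\|^2]$.

Let $M(r)$ be the set of maximizers of $r\beta+\alpha$ over $M$. Compare $j_x(s(x))$ with the values of $j_x$ on $M$ and use (3.9). This shows that if $x_m\to x\ne0$, every limit point of the shrinkage lengths $s(x_m)$ of $\delta_{\tau_m}$ lies in $M(\|x\|)$.

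If $r<r'$, $s\in M(r)$ and $s'\in M(r')$, then $(r'-r)(\beta(s')-\beta(s))\ge0$, so $s\le s'$. List the elements of $\bigcup_{r\ge0}M(r)$ as $s_1<\dots<s_n$. There are then numbers $0=r_0\le r_1\le\dots\le r_{n-1}<r_n=\infty$ such that $s_i\in M(r)$ implies $r_{i-1}\le r\le r_i$.

Let $Q$ be a continuous function on $[s_1,s_n]$ with slope $r_i-t$ on $[s_i,s_{i+1}]$. It is convex, and $r-t$ is a subgradient of $Q$ at each $s\in M(r)$. Choose $s_0\in\{s_1,\dots,s_n\}$ to maximize $s^2-2Q(s)$. Then for every $r\ge0$ and $s\in M(r)$,

$$(r-t-s_0)^2-(r-t-s)^2\ge s_0^2-s^2-2(Q(s_0)-Q(s))\ge0.$$

Write $\theta+Z=ru$. By (3.3), for every $s\in M(r)$,

$$\|Z-su\|^2\le\|Z-s_0e\|^2-2s_0r(1-u\cdot e).$$

The loss is bounded, so Fatou's lemma gives

$$\limsup_mR(\delta_{\tau_m},\theta_m)\le Ef\big(\|Z-s_0e\|^2-2s_0r(1-u\cdot e)\big).$$

Here $s_0>0$, and $r(1-u\cdot e)>0$ almost surely because $Z_\perp\ne0$. By (3.1), the right side is strictly less than $\psi(s_0)=R^*$. This proves (3.13).

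*Step 5. Conclusion.* Since $t\le N(\theta)$ and $l(\theta)\le h'(N(\theta))$, we have $t^{1-1/k}l(\theta)\le\Lambda+o(1)$ as $t\to\infty$. If $\Lambda<\Lambda^*$, then (3.12) provides $T$, independent of $\tau$, such that $R(\delta_\tau,\theta)<R^*$ for $\|\theta\|\ge T$. By (3.13) and compactness, the same inequality holds on $\|\theta\|\le T$ once $\tau$ is large. This proves (a).

For fixed $\tau$ we have $t/N(\theta)\to1$, so $\limsup_{t\to\infty}t^{1-1/k}l(\theta)=\Lambda$. If $\Lambda>\Lambda^*$, then (3.12) shows that the risk exceeds $R^*$ somewhere. This proves (b).

Finally, if $Z$ has a density, all risk functions are continuous, because the loss is bounded and translation is continuous in $L^1$. A Bayes estimator for a proper prior with positive density is then admissible. ∎

Note that $h(y)=(p+\nu)\log y$ gives the Student prior with $\nu>0$ degrees of freedom, for which $\Lambda=0$. For reflected normal loss we therefore have the following alternative.

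**COROLLARY 3.1.** *Let $p\ge2$, $\nu>0$ and $f(y)=1-e^{-\lambda y/2}$ with $\lambda>0$. Let $Z$ be spherically symmetric with an exponential moment and no atom at zero. Then either $X$ is minimax, or every Student prior with $\nu$ degrees of freedom and sufficiently large scale has a minimax Bayes estimator.*

Under (i)–(iv), the choice $h(y)=cy^a$ with $c>0$ and $0<a<1$ gives minimax estimators for large $\tau$ when $a<1/k$, and for no $\tau$ when $a>1/k$. At $a=1/k$ the dividing value of $c$ is $k\Lambda^*$. We make no claim about the case $\Lambda=\Lambda^*$, or about priors outside the class (3.4).

**4. Examples.**

4.1. *A Kotz distribution with reflected normal loss.* Let the density of $Z$ be $\|z\|^2/p$ times the standard normal density. Let $f(y)=1-e^{-\lambda y/2}$ and $b=\lambda/(1+\lambda)$. Completing the square gives

$$\psi(s)=1-(1-b)^{p/2}\,(1-b+b^2s^2/p)\,e^{-bs^2/2}.$$

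The derivative is a positive multiple of $s\,[b^2s^2-(p+2)b+p]$. Hence $X$ is minimax if and only if $\lambda\le p/2$. For $p\ge4$ and $\lambda>p/2$, Theorem A applies with a nonempty range of $a$, yet none of its estimators is minimax.

Suppose $\lambda>p/2$. Then $M=\{\rho\}$ with $\rho^2=((p+2)b-p)/b^2$, and $k=2$. Put $K=(1-b)^{p/2}e^{-b\rho^2/2}/p$. Computing moments of the $N(b\rho e,(1-b)I)$ distribution, we find

$$A=Kb^3\rho^2,\qquad B=2Kb\,(1-b(1-b)\rho^2),\qquad\Gamma=2(p-1)Kb\rho.$$

Therefore

$$\Lambda^*=\frac{b\,[2(p-1)\rho^3]^{1/2}}{1-b(1-b)\rho^2}.$$

For $p=2$ and $\lambda=2$, the risk of $X$ is $8/9$, while $R^*=1-\frac29e^{-1/2}\approx0.865$. Consider the prior proportional to $\exp\{-c(\tau^2+\|\theta\|^2)^{1/4}\}$. Its Bayes estimator is admissible and minimax for large $\tau$ if $c<2^{3/2}(3/2)^{3/4}\approx3.83$. It is not minimax for any $\tau\ge1$ if $c$ exceeds this value.

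4.2. *Uniform distribution on the surface of a sphere with truncated loss.* Let $p=3$, $Z=U$ and $f(y)=\min(y,1)$. Since $U_1$ is uniform on $[-1,1]$, for $0<s<2$ we have

$$\Psi(s,l)=(1-R^*)E\exp(lU_1)-\tfrac12\int_{s/2}^1(2sy-s^2)e^{ly}\,dy,\qquad\psi(s)=1-\tfrac s2\big(1-\tfrac s2\big)^2.$$

For $s\ge2$, $\psi(s)=1$. So $M=\{2/3\}$, condition (iv) holds, and $\gamma_3=4/27$. By Theorem 2.1(b), the risk of $X$ in three dimensions is never more than $27/23$ times the minimax risk, and this example attains the bound.

Here $k=2$, $A=1/4$, $B=2/81$ and $\Gamma=56/243$. Thus Theorem 3.1 applies with $\Lambda^*=\sqrt{378}$, although the loss is not differentiable.

**5. Multiple observations.** Let $T$ be a statistic, based on a sample from a spherically symmetric distribution, which is equivariant under translations and orthogonal transformations. As noted in [2], $T$ is spherically symmetric about $\theta$. The results above may therefore be applied to $T$ whenever its distribution meets their assumptions.

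By Theorem 2.1, adding a constant vector to $T$ never lowers its risk under a subharmonic loss, and lowers it by at most the fraction $\gamma_p$ under any loss of Section 2. When it does lower the risk, no $\delta_{a,\varphi}(T)$ is minimax. The estimators supplied by Theorem 3.1 are then Bayes and minimax among functions of $T$. We do not claim these properties among all functions of the sample.
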